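# The computational complexity of sequential optimality conditions with applications to cardinality-constrained problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential optimality conditions hold at every local minimizer without a constraint qualification, and they supply the stopping tests of nonlinear programming solvers. We determine how hard it is to pass the usual test, and to verify these conditions, for explicit polynomial data. First, given a feasible point of a quadratically constrained quadratic program with a ball constraint, it is PLS-complete to compute a point whose unscaled KKT residuals and complementarity products are at most $\epsilon$. This holds for fixed $\epsilon$ and integer coefficients of polynomial magnitude, so there is no fully polynomial approximation scheme unless PLS = FP. Projection onto a set defined by one quartic inequality is equally hard, with $\epsilon=10^{-3}$, constraint coefficients in $[-1,1]$ and LICQ. Both problems become polynomial if the complementarity tolerance is scaled by any fixed positive power of the multiplier. Second, every closed necessary optimality condition that implies the approximate KKT condition is $\exists\mathbb R$-hard to verify for quadratic data. For cardinality-constrained problems with quadratic data, CC-AM-stationarity is $\exists\mathbb R$-complete, CC-AM-regularity is $\forall\mathbb R$-complete, and the inexact subproblems of a known regularization method are PLS-hard.

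**Keywords** Sequential optimality condition · Complementary slackness · Polynomial local search · Existential theory of the reals · Cardinality constraints

## 1 Introduction

The subject of this paper is the nonlinear program

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0 \tag{1.1}$$

and its *cardinality-constrained* (CC) version

$$\min_x f(x)\quad\text{s.t.}\quad g(x)\le0,\ h(x)=0,\ \|x\|_0\le s. \tag{1.2}$$

Here $f$ and the components of $g$ and $h$ are polynomials on $\mathbb R^n$, and $\|x\|_0$ counts the nonzero entries of $x$.

A local minimizer of (1.1) need not be a KKT point, but it is always a limit of points that nearly are. This leads to the approximate KKT (AKKT) condition [2], its complementary version CAKKT [4], and the approximate gradient projection (AGP) condition [17]. The weakest constraint qualification that turns AKKT points into KKT points is a cone-continuity property [3].

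Kanzow, Raharja and Schwartz [14] carried this theory over to (1.2), where the corresponding notions are CC-AM-stationarity and CC-AM-regularity. They proved that the limits of a regularization method are CC-AM-stationary as soon as its subproblems are solved to $\epsilon$-stationarity with $\epsilon\to0$. This test asks that the gradient of the Lagrangian, the constraint violation and the products $|\lambda_ig_i(x)|$ be at most $\epsilon$. They obtained the same conclusion for feasible limits of an augmented Lagrangian method under a Łojasiewicz-type inequality, which polynomial data always satisfy.

Such results raise two questions. Can the test be passed efficiently when no constraint qualification is known? And can the limiting conditions be checked?

For quadratic programs with linear constraints, Ye [22] gave a fully polynomial approximation scheme for KKT points. For nonconvex constraints, Lin, Ma and Xu [16] obtain a polynomial bound under a nonsingularity condition. If only a feasible starting point is known, their bound concerns a weaker test without the products. The bounds in [7, 10] scale the gradient tolerance by the multipliers.

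On the negative side, finding approximate KKT points over a box is CLS-complete [8], even for quadratic objectives [9]. Finding unconstrained stationary points of general smooth functions is PLS-complete [11]. These results need a tolerance that is exponentially small relative to the problem's Lipschitz constant and range, since gradient descent solves the problems otherwise. Local minimality is hard to verify [19] and to attain [1], but this says nothing about necessary conditions.

We answer both questions, under the standard assumptions of complexity theory, in the negative.

Our main result (Theorem 5.3) concerns quadratically constrained quadratic programs with a ball constraint and a given feasible point. Computing an $\epsilon$-stationary point is PLS-complete, even for fixed $\epsilon$ and integer coefficients of polynomial magnitude. Thus passing the test *at low accuracy* is as hard as solving an arbitrary polynomial local search problem exactly. The same holds for projection onto a compact smooth domain defined by one quartic inequality (Theorem 5.2). These are statements in the Turing model, so they cover algorithms that inspect the coefficients. They are also sharp: both problems become polynomial if the products need only be at most $\epsilon\max\{1,\lambda_i\}^\beta$ for a fixed $\beta>0$ (Theorem 3.1).

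Next, every necessary optimality condition that is closed under limits and implies AKKT is $\exists\mathbb R$-hard, hence NP-hard, to verify for quadratic data (Theorem 6.2). This covers AKKT, CAKKT, AGP and every closed necessary condition that strengthens them. Cone-continuity is $\forall\mathbb R$-complete for quadratic data (Theorem 6.3). The hardness results transfer to the concepts and the regularization method of [14].

Section 2 fixes the definitions, and Sect. 3 contains the upper bounds. Section 4 encodes local search in a trigonometric polynomial, from which Sect. 5 derives the main result. Verification is treated in Sect. 6 and cardinality constraints in Sect. 7. Section 8 concludes, and an appendix checks LICQ for the quartic instances.

*Notation:* $\|\cdot\|$ is the Euclidean norm, $e$ the all-ones vector and $e_i$ a unit vector. A quantity is *polynomially bounded* if its magnitude, not merely its bit length, is at most a polynomial in the input size.

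## 2 Preliminaries

We use the notion of inexactness from [15] and [14, Definition 5.2].

**Definition 2.1** A point $x$ is *$\epsilon$-stationary* for (1.1) if there are $\lambda,\mu$ such that, for all $i$,

$$\|\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu\|\le\epsilon,$$
$$g_i(x)\le\epsilon,\qquad\lambda_i\ge-\epsilon,\qquad|\lambda_ig_i(x)|\le\epsilon,\qquad|h_i(x)|\le\epsilon.$$

For a feasible point $\hat x$, put

$$K_{\hat x}(x):=\{\nabla g(x)\lambda+\nabla h(x)\mu\mid\lambda\ge0,\ \lambda_i=0\text{ if }g_i(\hat x)<0\}.$$

The point $\hat x$ is called

- *AKKT* if there are $x^k\to\hat x$ and $v^k\in K_{\hat x}(x^k)$ with $\nabla f(x^k)+v^k\to0$;
- *CAKKT* if, in addition, the multipliers can be chosen with $\lambda_i^kg_i(x^k)\to0$ and $\mu_i^kh_i(x^k)\to0$;
- *AKKT-regular* (cone-continuous) if $\limsup_{x\to\hat x}K_{\hat x}(x)\subseteq K_{\hat x}(\hat x)$.

The following encoding of the search problem excludes hardness caused by large coefficients, large level sets or high accuracy.

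**Definition 2.2** An instance of STAT consists of a problem (1.1) with rational data of degree at most four, a rational feasible point $x^0$, and positive integers $B$ and $1/\epsilon$ written in unary. All coefficients and all entries of $x^0$ lie in $[-B,B]$. Moreover, either $f(x)=\frac12\|x-a\|^2$, or one constraint has the form $c(\|x-a\|^2-R)\le0$ with $c\ge1$. The task is to find a rational $\epsilon$-stationary point with its multipliers.

The class PLS [13] consists of the search problems that reduce in polynomial time to finding a local optimum of a polynomial-time cost function, over states of polynomial length with polynomial-time neighborhoods. FP denotes the search problems solvable in polynomial time. Cryptographic assumptions imply PLS $\ne$ FP [12]. The class $\exists\mathbb R\supseteq\mathrm{NP}$ consists of the decision problems that reduce to the truth of existential sentences over the reals, and $\forall\mathbb R$ consists of their complements.

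We need three known results.

**Theorem 2.3**

(a) *The following problem ITER is PLS-complete ([18], see also [8]). A Boolean circuit computes a map $S$ from $\{0,\dots,M-1\}$ to itself, where $M$ is a power of two and $S(0)>0$. Call $k$* active *if $S(k)>k$. Find an active $k$ such that $S(k)$ is not active.*

(b) *Given symmetric integer matrices $Q_1,\dots,Q_m$, it is $\exists\mathbb R$-complete to decide whether some $z\ne0$ satisfies $z^TQ_kz=0$ for all $k$.*

(c) *There is a polynomial $q$ with the following property. A subset of $\mathbb R$ defined by a formula of length $\ell$ with at most two quantifier blocks either contains the interval $(0,2^{-2^{q(\ell)}}]$ or is disjoint from it.*

Part (b) follows from the completeness of solving quadratic equations in the unit ball [20, Lemma 3.9]: homogenize with a variable $z_0$, and add the equation $\|z\|^2+z_*^2=z_0^2$ with a new variable $z_*$. Part (c) follows from quantifier elimination [5, Theorem 14.16]. This describes the set by integer polynomials whose coefficients have bit length $2^{\mathrm{poly}(\ell)}$, and Cauchy's bound applies to their nonzero roots.

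## 3 Upper bounds by local search

Both upper bounds come from one penalty function with two choices of parameters.

**Theorem 3.1**

(a) *STAT belongs to PLS.*

(b) *Fix $\beta\in(0,1]$. If $|\lambda_ig_i(x)|\le\epsilon$ is replaced by $|\lambda_ig_i(x)|\le\epsilon\max\{1,\lambda_i\}^\beta$, then STAT can be solved in polynomial time. The multipliers obtained satisfy $\lambda\ge0$, and $\lambda_i=0$ whenever $g_i(x)\le0$.*

**Proof** Write each equation as two inequalities. By Definition 2.2, we can compute a polynomially bounded $r$ such that $f(x)\le f(x^0)+1$ and $g(x)\le e$ together imply $\|x\|\le r$. We can also compute a polynomially bounded integer $\Delta\ge1$ with $f(x^0)+1-f(x)\le\Delta$ on the ball $\|x\|\le r+1$.

For (a), put $\alpha=\tau=\epsilon$. For (b), put $\alpha=\Delta$ and $\tau=(\epsilon/\Delta)^{\lceil1/\beta\rceil}$. Define

$$\delta:=\tau^23^{-2\Delta/\alpha},\qquad\pi(x):=\|g(x)_+\|^2,\qquad\Psi(x):=f(x)+\frac\alpha2\log\Big(1+\frac{\pi(x)}\delta\Big).$$

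Then $\nabla\Psi(x)=\nabla f(x)+\nabla g(x)\lambda$, where

$$\lambda_i=\frac{\alpha\,g_i(x)_+}{\delta+\pi(x)},\qquad0\le\lambda_ig_i(x)\le\alpha. \tag{3.1}$$

On the ball, $\nabla\Psi$ has a computable integer Lipschitz constant $\Lambda\ge1$ such that $\Lambda\delta^2$ is polynomially bounded. Put $\varsigma:=\epsilon/(n\Lambda)$ and $\gamma:=\epsilon^2/(2n^2\Lambda)$. All these numbers have polynomial bit length. Let $\tilde\Psi$ be a polynomial-time approximation of $\Psi$ with values in $\frac\gamma4\mathbb Z$ and error at most $\gamma/4$.

Take as states the points of $x^0+\varsigma\mathbb Z^n$ with $\|x\|\le r+1$ and $\tilde\Psi(x)\le\tilde\Psi(x^0)$. The cost is $\tilde\Psi$, and the neighbors of $x$ are the states $x\pm\varsigma e_i$. Every state satisfies $\Psi(x)\le f(x^0)+1$. Hence $\pi(x)\le\delta\exp(2\Delta/\alpha)\le\tau^2$, and so $\|x\|\le r$.

If $\|\nabla\Psi(x)\|>\epsilon$ at a state, one of the points $x\pm\varsigma e_i$ lowers $\Psi$ by at least $\varsigma\epsilon/n-\Lambda\varsigma^2/2=\gamma$. That point is a state of smaller cost. Every local optimum therefore satisfies $\|\nabla\Psi(x)\|\le\epsilon$ and $g(x)\le\tau e$. Together with (3.1), this proves (a).

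In (b), $1/\gamma$ is polynomially bounded, so local search ends after polynomially many steps. Finally,

$$\lambda_ig_i(x)\le\min\{\Delta,\lambda_i\tau\}\le\Delta^{1-\beta}(\lambda_i\tau)^\beta\le\epsilon\lambda_i^\beta.\qquad\square$$

## 4 A hard function on the torus

Fix an instance of ITER. We first draw it in the plane, adapting the layouts in [8, 11]. Let $U\subset\mathbb Z^2$ consist, for each active $k$, of

- the *column* of points $(3k,j)$ with $0\le j\le3k$;
- the *row* of points $(i,3k)$ with $3k\le i\le3S(k)$, omitting those with $i=3l+1$ for an active $l>k$.

Membership in $U$ can be decided in polynomial time, and $(0,0)\in U$. A point of $U$ is a *sink* if neither its right nor its upper neighbor lies in $U$.

**Lemma 4.1**

(a) *Every sink has the form $(3S(k),3k)$, where $k$ solves ITER.*

(b) *Suppose $(i,j)\in\mathbb Z^2$ is not a sink. For $p,q\in\{0,1\}$, let $c_{pq}\in\{0,1\}$ indicate whether $(i+p,j+q)\in U$. Then*

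$$(c_{10}\ge c_{00}\text{ and }c_{11}\ge c_{01})\quad\text{or}\quad(c_{01}\ge c_{00}\text{ and }c_{11}\ge c_{10}).$$

**Proof** (a) Each column point has an upper neighbor in $U$, except possibly the top one, which is a row point. Consider a row point $(i,3k)$. If $i=3l$ for an active $l>k$, its upper neighbor lies in $U$. Otherwise its right neighbor lies in $U$, unless $i=3S(k)$. In that last case $S(k)$ is not active.

(b) First, $c_{00}=c_{01}=c_{10}=1$ is impossible. Indeed, one of $j,j+1$ is not divisible by $3$, so $c_{00}=c_{01}=1$ forces $i=3l$ with $l$ active and $j<3l$. But then $(3l+1,j)\notin U$. Hence, if $c_{00}=1$, exactly one of $c_{10},c_{01}$ equals $1$, and the claim follows.

If $c_{00}=0$, the claim can fail only if $c_{10}=c_{01}=1$ and $c_{11}=0$. In this case $j\ge0$. If $3\nmid j+1$, then $(i,j+1)$ is a column point, so $c_{00}=1$. If $3\mid j+1$, then $(i+1,j)$ is a column point below the top, so $c_{11}=1$. Both are contradictions. □

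Next we introduce arithmetic circuits with errors at the gates. A *circuit* of length $L$ starts with

$$(\zeta_1,\zeta_2)=\sqrt{1+\rho_1}\,(\cos\theta_1,\sin\theta_1),\qquad(\zeta_3,\zeta_4)=\sqrt{1+\rho_2}\,(\cos\theta_2,\sin\theta_2),$$

and continues with

$$\zeta_j=\phi_j(\zeta_1,\dots,\zeta_{j-1})+\rho_j\qquad(5\le j\le L).$$

Each $\phi_j$ is a rational constant, or the sum, difference or product of two earlier gates. The gates are functions of $\theta\in(\mathbb R/2\pi\mathbb Z)^2$ and of the error vector $\rho=(\rho_1,\rho_2,\rho_5,\dots,\rho_L)$. We call the circuit *bounded* if $|\zeta_j(\theta,0)|\le15$ for all $j$ and $\theta$. We write $\Gamma:=64^L$.

**Lemma 4.2** *Consider a bounded circuit and $\|\rho\|_\infty\le1/\Gamma$. Let $\partial$ be the derivative with respect to one component of $(\theta,\rho)$. Then*

$$|\zeta_j(\theta,\rho)-\zeta_j(\theta,0)|\le64^j\|\rho\|_\infty,\qquad|\partial\zeta_j|\le64^j,\qquad|\partial^2\zeta_j|\le64^{2j}.$$

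**Proof** The bounds are clear for $j\le4$. If they hold for the earlier gates, these gates have modulus at most $16$. For a product gate, the three quantities are then at most $(31\cdot64^{j-1}+1)\|\rho\|_\infty$, $32\cdot64^{j-1}+1$ and $34\cdot64^{2j-2}$. The other gates obey smaller bounds. □

Put $N:=32M=2^b$, and use the coordinates $u_\nu=N\theta_\nu/(2\pi)$ modulo $N$ on the torus. A *cell* is a closed unit square with integer corners in these coordinates. From now on, $U$ and its sinks are translated by $(4M,4M)$. On each cell with a corner in $U$, we then have

$$3\pi/16\le\theta_\nu\le\pi/2,\qquad\text{hence}\qquad\sin\theta_\nu\ge0.55. \tag{4.1}$$

The next construction extracts binary digits on two shifted grids and blends the results. Devices of this kind are known from neural network approximation, see [21].

**Proposition 4.3** *One can compute in polynomial time a bounded circuit with output $F:=\zeta_L$ that has the following properties.*

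(a) *$F(\theta^0,0)<7$ at a point $\theta^0$ whose sines and cosines are rational and computable in polynomial time.*

(b) *$F(\theta,\rho)\ge1.9$ whenever $\|\rho\|_\infty\le\Gamma^{-5}$.*

(c) *Let $\|\rho\|_\infty\le\Gamma^{-5}$ and $F(\theta,\rho)\le9$. If $\theta$ lies in a cell whose lower left corner is not a sink, then $\partial_{\theta_\nu}F(\theta,\rho)\le-\frac12$ for some $\nu\in\{1,2\}$.*

**Proof** *Step 1: a threshold function.* The polynomial $\sigma(y)=y^2(3-2y)$ is an increasing bijection of $[0,1]$ with $\sigma(1-y)=1-\sigma(y)$. It satisfies $3\sigma(y)\le(3y)^2$ and

$$\tfrac12-\sigma(\tfrac12-d)=\tfrac32d-2d^3\ge2^{1/3}d\qquad(0\le d\le\tfrac13).$$

Thus $3(b+1)$ applications of $\sigma$ map $[0,\frac12-2^{-b-2}]$ into $[0,\frac16]$. Another $r$ applications map it into $[0,\xi]$, where $\xi:=2^{-2^r}$. Let $\sigma_*$ denote this iterate of $\sigma$. The integer $r$ is chosen in Step 3.

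*Step 2: weights and digits.* Consider one angle $\theta$ with coordinate $u$. The double-angle formulas compute $\cos2^l\theta$ and $\sin2^l\theta$ for all $l<b$. Define

$$\omega_0:=\sigma_*\big(\tfrac12(1+\cos2^{b-1}\theta)\big),\qquad\omega_1:=1-\omega_0.$$

Let $i=2q+a$ be an integer of parity $a\in\{0,1\}$. Then $\omega_a=\sigma_*(\cos^2(\pi(u-i)/2))$. Hence $\omega_a$ decreases with $|u-i|$ on $|u-i|\le1$, and $\omega_a\le\xi$ when $\frac23\le|u-i|\le1$.

Now suppose $|u-i|\le\frac23$. Then $p:=(u+1-a)/2$ lies in $[q+\frac16,q+\frac56]$. For $0\le l\le b-2$, the number $\sin(\pi p/2^l)$ therefore has modulus at least $2^{-l}/3\ge2^{-b}$. It is positive exactly if the $l$-th binary digit of $q$ is $0$. Moreover,

$$\sin(\pi p/2^l)=A\sin(2^{b-2-l}\theta)+A'\cos(2^{b-2-l}\theta),$$

where $A$ and $A'$ are the cosine and sine of $(1-a)\pi2^{-l-1}$.

Replace $A,A'$ by rationals of no larger modulus, with errors at most $2^{-b-2}$, and call the result $s_{a,l}(\theta)$. Then $\sigma_*((1-s_{a,l})/2)$ lies in $[0,1]$ for all $\theta$. When $|u-i|\le\frac23$, it is within $\xi$ of the $l$-th digit of $q$.

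*Step 3: the output.* Take a Boolean circuit of polynomial size, with $T$ NAND gates, that decides membership in $U$ from the binary digits of the two coordinates. Replace each gate by $(y,y')\mapsto1-yy'$. The resulting circuit keeps values in $[0,1]$ and magnifies input errors by at most $2^T$. Let $C_{aa'}(\theta)$ be its value at the parity digits $a,a'$ and the corresponding approximate digits from Step 2. Let the output, for $\rho=0$, be

$$F(\theta,0)=12+\cos\theta_1+\cos\theta_2-8\sum_{a,a'}\omega_a(\theta_1)\,\omega_{a'}(\theta_2)\,C_{aa'}(\theta),$$

where the four products $\omega_a\omega_{a'}$ are gates. This is a bounded circuit with $b\le L=O(T+b^2+br)$.

A cell $Q$ has exactly one corner of each parity type $(a,a')$. Let $\chi_Q$ be the sum above with $C_{aa'}$ replaced by the indicator of $U$ at that corner, and put

$$F_Q:=12+\cos\theta_1+\cos\theta_2-8\chi_Q.$$

At a point of $Q$, each of the four terms either has weight at most $\xi$ or has all its digits correct to within $\xi$. Hence $|F(\theta,0)-F_Q(\theta)|\le2^{T+5}\xi$ on $Q$. Choose the least $r$ with $2^r\ge T+5+24L$. Then $r=O(\log(T+b))$, and this error is at most $\Gamma^{-4}$.

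*Step 4: derivatives.* Let $\|\rho\|_\infty\le\Gamma^{-5}$ and $E:=F(\cdot,\rho)-F_Q$. Lemma 4.2 gives $|E|\le2\Gamma^{-4}$ and $|\partial_{\theta_\nu}^2E|\le34\Gamma^2$ on $Q$. From any point of $Q$, a step of length $\Gamma^{-3}$ in one of the directions $\pm e_\nu$ stays in $Q$. Taylor's formula for this step yields

$$|E|\le2\Gamma^{-4},\qquad|\partial_{\theta_\nu}E|\le21/\Gamma\qquad\text{on }Q. \tag{4.2}$$

Since $0\le\chi_Q\le1$, we have $F_Q\ge2$, which gives (b).

In (c), the cell $Q$ has a corner in $U$, since otherwise $F_Q\ge10$. The function $\chi_Q$ is the bilinear interpolant of the four corner values, with monotone weights. By Lemma 4.1(b), there is a $\nu$ with $\partial_{\theta_\nu}\chi_Q\ge0$ on $Q$. Now (4.1) and (4.2) give (c).

For (a), use the rational parametrization of the circle to find $\theta^0$ with $|u_\nu-4M|\le\frac13$ for $\nu=1,2$. Since $(4M,4M)\in U$, we have $\chi_Q(\theta^0)\ge(1-\xi)^2$, and so $F(\theta^0,0)<7$. □

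## 5 Hardness of computing ε-stationary points

We turn the circuit into a quartic polynomial in $w\in\mathbb R^L$. Put $\zeta_j:=w_j$ for $j\le4$ and $\zeta_j:=\Gamma^2w_j$ for $j\ge5$. Define the residuals

$$\rho_1:=w_1^2+w_2^2-1,\qquad\rho_2:=w_3^2+w_4^2-1,\qquad\rho_j:=\zeta_j-\phi_j(\zeta_1,\dots,\zeta_{j-1})\quad(j\ge5),$$

and let $P(w):=\zeta_L^2/49+\Gamma^{12}\|\rho\|^2$.

If $P(w)\le1.01$, then $\|\rho\|_\infty\le\Gamma^{-5}$. Such a point is determined by $\rho$ and the polar angles $\theta$ of $(w_1,w_2)$ and $(w_3,w_4)$. We denote it by $w(\theta,\rho)$, and we have

$$P(w(\theta,\rho))=F(\theta,\rho)^2/49+\Gamma^{12}\|\rho\|^2. \tag{5.1}$$

Let $D$ be a common denominator of the coefficients of $P$. Choose the least $K$ such that $\eta:=D4^{-K}\le\frac1{10}$ and all coefficients of $\eta(P-1)$ lie in $[-1,1]$. Then $K$ is polynomially bounded. In the variables $x=(v_0,\dots,v_K,w)$, consider

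$$\min_x\ f(x):=\tfrac12\|v-e\|^2+\tfrac12\|w\|^2\quad\text{s.t.}\quad g(x):=\sum_{k=0}^K4^{-k}v_k^2+\eta\,(P(w)-1)\le0. \tag{5.2}$$

The sum over $k$ is the key to the construction. At an approximately stationary point, it contributes at least about $\frac19$ to $\lambda g(x)$ for every multiplier between $\frac14$ and $4^K$. The complementarity test can therefore be passed only if $\lambda$ is large enough to magnify the second term of $g$ to unit size.

The next lemma makes this precise. Its hypothesis is weaker than $\epsilon$-stationarity, so that we can add bound constraints later.

**Lemma 5.1** *Let $\epsilon=10^{-3}$ and $\ell:=\nabla f(x)+\lambda\nabla g(x)$. Suppose that $\lambda\ge-\epsilon$, $g(x)\le\epsilon$, $\lambda g(x)\le\epsilon$, and that for all $i$,*

$$\ell_i\ge-\epsilon\ \text{ if }x_i\le2,\qquad\ell_i\le\epsilon\ \text{ if }x_i\ge-2. \tag{5.3}$$

*If $x$ is rational, a solution of ITER can be computed from $x$ in polynomial time.*

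**Proof** Put $a_k:=\lambda4^{-k}\ge-\epsilon$. The component of $\ell$ belonging to $v_k$ is $(1+2a_k)v_k-1$. Hence

$$v_k\ge\frac{1-\epsilon}{1+2a_k}.$$

This follows from (5.3) if $v_k\le2$, and it is trivial otherwise.

If $\lambda<\frac14$, then $v_0\ge0.66$ and $g(x)\ge0.43-\eta>\epsilon$. Thus $\lambda\ge\frac14$. If $\lambda\le4^K$, some $a_k$ lies in $[\frac14,1]$. On this interval $a/(1+2a)^2\ge\frac19$. Since $P\ge0$, we obtain

$$\epsilon\ge\lambda g(x)\ge\tfrac19(1-\epsilon)^2-\lambda\eta.$$

If $\lambda>4^K$, then $\lambda\eta\ge1$. In both cases,

$$\lambda\eta\ge\tfrac1{10}. \tag{5.4}$$

Now $\lambda\eta(P(w)-1)\le\lambda g(x)\le\epsilon$ gives $P(w)\le1.01$. Consequently $w=w(\theta,\rho)$ with $\|\rho\|_\infty\le\Gamma^{-5}$ and $F(\theta,\rho)\le9$. By Lemma 4.2, $|w_j|\le16\Gamma^{-2}$ for $j\ge5$, and $\|w\|_\infty\le2$. So the part $\ell_w$ of $\ell$ belonging to $w$ satisfies $\|\ell_w\|_\infty\le\epsilon$.

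Suppose that $\theta$ lies in a cell whose lower left corner is not a sink. Take $\nu$ from Proposition 4.3(c), and put $d:=\partial_{\theta_\nu}w(\theta,\rho)$. The first four components of $d$ describe a rotation and contribute nothing to $w^Td$. The others satisfy $|d_j|\le64^j\Gamma^{-2}$. Hence $\|d\|_1\le1.5$ and $|w^Td|\le10^{-4}$. By (5.1), (5.4) and Proposition 4.3,

$$\ell_w^Td=w^Td+\lambda\eta\cdot\tfrac2{49}F\,\partial_{\theta_\nu}F\le10^{-4}-\tfrac{1.9}{490}<-1.5\,\epsilon.$$

This contradicts $\|\ell_w\|_\infty\le\epsilon$.

By Lemma 4.1(a), we conclude that $u_2\in[4M+3k,4M+3k+1]$ for a solution $k$ of ITER. Computing $u_2$ from $(w_3,w_4)$ to accuracy $\frac14$ determines $k$. □

**Theorem 5.2** *STAT is PLS-complete already for $\epsilon=10^{-3}$ and problems*

$$\min_x\tfrac12\|x-a\|^2\quad\text{s.t.}\quad g(x)\le0,$$

*where $a\in\{0,1\}^n$ and $g$ is a single quartic polynomial with rational coefficients in $[-1,1]$. Hardness persists if $x^0$ is strictly feasible, the feasible set is compact, and LICQ holds at every feasible point.*

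**Proof** Membership is Theorem 3.1(a). For hardness, take (5.2) with $x^0:=(0,w(\theta^0,0))$. This point is rational, lies in $[-1,1]^n$, and is strictly feasible by Proposition 4.3(a) and (b). Every $\epsilon$-stationary point satisfies the hypotheses of Lemma 5.1. Feasibility implies $P(w)\le1$ and $4^{-k}v_k^2\le\eta$, so the feasible set is compact. LICQ is verified in the appendix. □

Some coefficients in (5.2) are exponentially small. We now remove them and lower the degree. Auxiliary equations alone would not achieve this, because the test allows them to be violated by $\epsilon$. We therefore force their multipliers to be essentially as large as $\lambda$. Complementarity then enforces them to high accuracy.

**Theorem 5.3** *STAT is PLS-complete already for $\epsilon=1$, a convex quadratic objective, quadratic inequality constraints, and polynomially bounded integer coefficients. In particular, unless PLS = FP, no algorithm solves all quadratic instances of STAT in time polynomial in their bit length, $B$ and $1/\epsilon$.*

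**Proof** Only hardness remains to be shown. Let $n$ be the number of variables in (5.2), and put $J:=2K\le2n$. The coefficients of $g$ are multiples of $2^{-J}$ in $[-1,1]$. Their binary expansions give

$$g(x)=\sum_{l=0}^J2^{-l}G_l(x,xx^T),$$

where each $G_l(x,Y)$ is a quadratic polynomial with coefficients in $\{0,\pm1\}$.

Introduce variables $z=(x,Y,r_0,\dots,r_J)$ with $Y\in\mathbb R^{n\times n}$, and put $r_{J+1}:=0$. Let the vector $c=c(z)$ have the quadratic components

$$c_{ij}:=Y_{ij}-x_ix_j,\qquad c_l:=r_l-\tfrac12r_{l+1}-G_l(x,Y).$$

We index these components by $\iota$. The map $z\mapsto(x,c)$ has a polynomial inverse $Z(x,c)$, given by

$$Y=xx^T+(c_{ij}),\qquad r_l=\sum_{k=l}^J2^{l-k}\big(G_k(x,Y)+c_k\big).$$

Let $V(x,c)$ be the component $r_0$ of $Z$. Then $V(x,0)=g(x)$.

On the box $\Omega:=\{\|x\|_\infty\le4,\ \|c\|_\infty\le2\}$, the map $Z$ and its first two derivatives are polynomially bounded. Choose polynomially bounded integers $H$ and $R$ with $H\ge1+|\partial_{c_\iota}V|$ for all $\iota$ and $R\ge1+\|Z\|^2$ on $\Omega$. Consider

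$$\begin{aligned}\min_z\ f(x)\quad\text{s.t.}\quad&g_0(z):=r_0-H\sum_\iota c_\iota(z)\le0,\\&-e\le c(z)\le0,\qquad-3e\le x\le3e,\qquad\|z\|^2\le R.\end{aligned} \tag{5.5}$$

The point $Z(x^0,0)$ is feasible.

Let $z$ be $\delta$-stationary for (5.5), where $\delta\le1$. Then $(x,c)\in\Omega$. Below, $O(\delta)$ denotes a quantity bounded in norm by $\delta$ times a fixed polynomial in $n$.

The ball constraint has slack at least $1$, so its multiplier has modulus at most $\delta$. Set this multiplier and all negative multipliers to zero. This changes the gradient of the Lagrangian by $O(\delta)$. Denote the multipliers of $g_0$, of the upper and lower bounds on $c$, and of the upper and lower bounds on $x$ by $\lambda$, $\alpha^\pm$ and $\beta^\pm$. In the coordinates $(x,c)$, stationarity reads

$$\nabla f(x)+\lambda\nabla_xV(x,c)+\beta^+-\beta^-=O(\delta), \tag{5.6}$$

$$\lambda\big(\partial_{c_\iota}V(x,c)-H\big)+\alpha_\iota^+-\alpha_\iota^-=O(\delta). \tag{5.7}$$

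By (5.7) and the choice of $H$, we have $\lambda\le\alpha_\iota^++O(\delta)$. Since $\alpha_\iota^+|c_\iota|\le\delta$ and $|c_\iota|\le2$, it follows that

$$\lambda\|c\|_1=O(\delta). \tag{5.8}$$

We now check the hypotheses of Lemma 5.1. First,

$$g(x)\le V(x,c)+H\|c\|_1=g_0(z)+2H\sum_\iota(c_\iota)_+\le O(\delta).$$

Second, $|g(x)-g_0(z)|\le2H\|c\|_1$, so (5.8) gives $\lambda g(x)=O(\delta)$. Third, by (5.8) and the bound on the second derivatives of $V$, we may replace $\nabla_xV(x,c)$ by $\nabla g(x)$ in (5.6). Thus $\ell=\beta^--\beta^++O(\delta)$. Complementarity gives $\beta_i^+\le\delta$ if $x_i\le2$, and $\beta_i^-\le\delta$ if $x_i\ge-2$.

All hypotheses of Lemma 5.1 therefore hold for some $\delta$ with $1/\delta$ polynomially bounded. So every rational $\delta$-stationary point of (5.5) yields a solution of ITER.

Finally, multiply the constraints of (5.5) by a polynomially bounded even integer $W\ge1/\delta$, and the objective by $W^2$. All coefficients become polynomially bounded integers. After division of the multipliers by $W$, an $\epsilon$-stationary point of the scaled problem is $(\epsilon/W)$-stationary for (5.5). Taking $\epsilon=1$ completes the reduction. □

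By [4], the feasible limit points of a safeguarded augmented Lagrangian method are CAKKT under a Łojasiewicz-type inequality. Quadratic constraints always satisfy this inequality. Theorem 5.3 shows that it nevertheless yields no polynomial running time for passing the corresponding test, for this or any other method, unless PLS = FP.

## 6 Hardness of verifying sequential conditions

We now ask whether a given rational point satisfies a limiting condition. One reduction handles a whole class of conditions.

**Definition 6.1** A *closed optimality condition* assigns to each problem (1.1) a closed set of feasible points that contains all local minimizers.

Suppose a necessary condition asks that some residual, defined independently of $\hat x$, tend to zero along a sequence $x^k\to\hat x$. A diagonal argument shows that it is closed. AKKT, CAKKT and AGP can all be written in this form, and all imply AKKT.

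**Theorem 6.2** *Every closed optimality condition that implies AKKT is $\exists\mathbb R$-hard to verify. This holds already at the origin, for a linear objective and homogeneous quadratic equality constraints.*

**Proof** Take $Q_1,\dots,Q_m$ as in Theorem 2.3(b). The variables are a vector $z$, scalars $u_0,\dots,u_m$, and the upper entries of a skew-symmetric matrix $A$. Consider

$$\min\ -u_0\quad\text{s.t.}\quad\Big(u_0I+A+\sum_{k=1}^mu_kQ_k\Big)z=0,\qquad z^TQ_kz=0\quad(k=1,\dots,m).$$

Suppose the forms have a common zero $\bar z\ne0$. Multiplying the first constraint by $z^T$ shows that $u_0\|z\|^2=0$ on the feasible set. Thus every feasible point with $z\ne0$ is a local minimizer. In particular, the origin is a limit of the local minimizers $(z,u,A)=(\bar z/j,0,0)$. By closedness, it satisfies the condition.

Conversely, suppose the origin satisfies the condition. Then it is AKKT. Along an AKKT sequence, let $\mu$ be the multiplier of the first block of constraints. The derivatives with respect to $u$ and $A$ give

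$$\mu^Tz\to1,\qquad\mu^TQ_kz\to0,\qquad\mu_iz_j-\mu_jz_i\to0.$$

By Lagrange's identity,

$$\|\mu z^T\|_F^2=(\mu^Tz)^2+\sum_{i<j}(\mu_iz_j-\mu_jz_i)^2\to1.$$

A subsequence of $\mu z^T$ therefore converges to a symmetric matrix of rank one and trace one. This matrix equals $\bar z\bar z^T$ for a unit vector $\bar z$, and $\bar z^TQ_k\bar z=0$ for all $k$. □

The requirement that the condition imply AKKT cannot simply be dropped. The Fritz John condition is closed and necessary, and it can be checked by linear programming.

**Theorem 6.3** *For rational quadratic data and a rational feasible point,*

(a) *deciding AKKT and deciding CAKKT are $\exists\mathbb R$-complete;*

(b) *deciding AKKT-regularity is $\forall\mathbb R$-complete.*

**Proof** For membership, we eliminate infinitesimals as in Bürgisser and Cucker [6].

(a) Hardness is Theorem 6.2. Both conditions say that an existential formula, monotone in a tolerance $\epsilon$, holds for all $\epsilon>0$. By Theorem 2.3(c), it suffices to test $\epsilon=2^{-2^{q(\ell)}}$. Repeated squaring defines this number by an existential formula of polynomial length.

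(b) The cone $K_{\hat x}(\hat x)$ is closed and convex, and its polar is given by explicit linear constraints. By separation and compactness, regularity fails exactly if there is a $\kappa>0$ such that, for every $\epsilon>0$, there are $x,v,d$ with

$$\|x-\hat x\|\le\epsilon,\quad v\in K_{\hat x}(x),\quad d\in K_{\hat x}(\hat x)^\circ,\quad\|v\|\le1,\quad\|d\|\le1,\quad v^Td\ge\kappa.$$

This property persists when $\kappa$ decreases. Apply Theorem 2.3(c) first to fix $\kappa$ and then to fix $\epsilon$, each by repeated squaring. This shows that failure of regularity is in $\exists\mathbb R$.

For hardness, put

$$p(z):=\sum_k(z^TQ_kz)^2-\|z\|^6=\sum_{|\alpha|\le6}p_\alpha z^\alpha.$$

If the forms have no common zero except the origin, the sum of squares is at least a positive multiple of $\|z\|^4$, so $p\ge0$ near $0$. Otherwise $p$ takes negative values arbitrarily close to $0$.

Introduce a variable $y_\alpha$ for each multi-index with $|\alpha|\le6$. For each $\alpha\ne0$, fix an index $i=i(\alpha)$ with $\alpha_i>0$. Consider, at the origin, the constraints

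$$z=0,\qquad y_\alpha-z_iy_{\alpha-e_i}=0\quad(\alpha\ne0),\qquad y_0\le0,\qquad\sum_\alpha p_\alpha y_\alpha\le0.$$

At every point $(z,y)$, the kernel of the Jacobian of the equations is spanned by $d(z):=(0,(z^\alpha)_\alpha)$. The gradients of the two inequalities have inner products $1$ and $p(z)$ with $d(z)$. Hence $K_0(z,y)$ is the half-space $\{v\mid v^Td(z)\ge0\}$ if $p(z)\ge0$, and the whole space otherwise.

Since $p(0)=0$ and $d$ is continuous, the origin is AKKT-regular exactly if $p\ge0$ near $0$. This is the complement of the problem in Theorem 2.3(b). □

## 7 Application to cardinality-constrained problems

For $t>0$, let $\varphi_t(a,b):=(a-t)(b-t)$ if $a+b\ge2t$, and $\varphi_t(a,b):=-\frac12[(a-t)^2+(b-t)^2]$ otherwise. The regularization method in [14, Sect. 5] computes $\epsilon$-stationary points of

$$\begin{aligned}\min_{x,y}\ f(x)\quad\text{s.t.}\quad&g(x)\le0,\quad h(x)=0,\quad n-e^Ty\le s,\quad y\le e,\\&\varphi_t(\pm x_i,\pm y_i)\le0\quad(i=1,\dots,n),\end{aligned} \tag{7.1}$$

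where all four sign choices occur.

**Theorem 7.1** *For any fixed rational $t,\epsilon\in(0,1]$, computing an $\epsilon$-stationary point of (7.1) is PLS-hard. This holds even if $f$ and $g$ are quadratic with polynomially bounded integer coefficients, $h$ is absent, and feasible points of (1.2) and (7.1) are given.*

**Proof** Let $s$ be the number of variables of (5.5). Scale that problem as in the proof of Theorem 5.3, with $W\ge5s/\delta$, and substitute $z=x-(R+3)e$. Add a variable $x_{s+1}$ that occurs in neither $f$ nor $g$, and impose $\|x\|_0\le s$. The known feasible point, extended by $x_{s+1}=0$ and $y=e_{s+1}$, is feasible for (1.2) and (7.1).

At an $\epsilon$-stationary point of (7.1), the ball constraint gives $x_i\ge3$ for $i\le s$. Both formulas for $\varphi_t$ show that $|\partial_a\varphi_t(a,b)|\le|\varphi_t(a,b)|$ whenever $|a-t|\ge2$. By complementarity, the four regularized constraints with index $i\le s$ thus contribute at most $4\epsilon$ to the $x_i$-derivative of the Lagrangian.

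Dropping them leaves a $5s$-stationary point of the scaled problem, hence a $\delta$-stationary point of (5.5). This yields a solution of ITER. □

The residuals that characterize CC-AM-stationarity in [14, Proposition A.2] are much easier to make small.

**Corollary 7.2** *Let $x^0$ be feasible for (1.2). Suppose that fixing its zero entries and dropping the cardinality constraint leaves an instance of STAT. Then one can compute in polynomial time $x$, $\lambda\ge0$, $\mu$ and $\gamma$ with $\|x\|_0\le s$, $x_i\gamma_i=0$ for all $i$, and*

$$\|\nabla f(x)+\nabla g(x)\lambda+\nabla h(x)\mu+\gamma\|\le\epsilon,\qquad|\min\{-g_i(x),\lambda_i\}|\le\epsilon,\qquad|h_i(x)|\le\epsilon.$$

**Proof** Apply Theorem 3.1(b) to the reduced problem. Choose $\gamma$ to cancel the gradient components of the fixed variables, and to vanish elsewhere. □

The instances of Theorem 7.1 satisfy this hypothesis. On them, a single subproblem of the regularization method is PLS-hard, although an approximately CC-AM-stationary point can be found in polynomial time. This does not exclude an efficient variant of the method with a weaker stopping test.

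**Corollary 7.3** *For problems (1.2) with rational quadratic data and a rational feasible point, deciding CC-AM-stationarity is $\exists\mathbb R$-complete, and deciding CC-AM-regularity is $\forall\mathbb R$-complete.*

**Proof** By [14, Sect. 4], these notions are AKKT and AKKT-regularity for the tightened program, in which the cardinality constraint is replaced by $x_i=0$ for all $i$ with $\hat x_i=0$. Membership follows from Theorem 6.3.

For hardness, take an instance from Sect. 6 with $s$ variables, and translate the test point to $e$. Add an unused variable with value zero, and impose $\|x\|_0\le s$. The tightened program is the given program with one extra variable fixed at zero, which changes neither property. □

## 8 Final remarks

For quadratically constrained programs with a ball constraint and a known feasible point, the usual unscaled stopping test is PLS-complete at fixed accuracy. The difficulty lies in the complementarity products, since scaling their tolerance by any fixed positive power of the multiplier makes the problem polynomial. In addition, no closed necessary condition at least as strong as AKKT can be verified in polynomial time for quadratic data, unless $\exists\mathbb R=\mathrm P$.

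These are worst-case results. The hard instances force exponentially large multipliers, by (5.4). They are therefore consistent with polynomial bounds under quantitative regularity assumptions such as those in [16]. Theorem 5.2 shows that LICQ without a quantitative bound is not enough.

Our quadratic instances use a growing number of nonlinear constraints, and our single-constraint instances have degree four. We leave open the cases of a single cubic constraint and of a fixed number of nonconvex quadratic constraints together with arbitrarily many linear ones.

## Appendix: LICQ for the quartic instances

**Proposition A.1** *The function $g$ in (5.2) satisfies $\nabla g(x)\ne0$ whenever $g(x)=0$.*

**Proof** Suppose $g(x)=0$ and $\nabla g(x)=0$. Then $v=0$, $P(w)=1$ and $\nabla P(w)=0$. Write $w=w(\theta,\rho)$, so that $1.9\le F\le7$. Differentiating (5.1) and using Lemma 4.2 gives $\nabla_\theta F=0$ and $\|\rho\|_\infty\le\Gamma^{-11}$. By (5.1) again, $F\in[6.99,7]$.

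By Proposition 4.3(c), $\theta$ lies in a cell $Q$ whose lower left corner is a sink. This is the only corner of $Q$ in $U$, because both coordinates of the opposite corner are congruent to $1$ modulo $3$ before translation. Hence $\chi_Q=\omega_a(\theta_1)\omega_{a'}(\theta_2)$ for some $a,a'$.

From (4.1) and (4.2) we get $0.6\le\chi_Q\le0.84$. So both factors are at least $0.6$, and one of them, say $\omega=\omega_a(\theta_1)$, is at most $0.92$.

The function $y=\cos^2(\pi(u_1-i)/2)$ satisfies $|dy/d\theta_1|\ge Ny(1-y)$. Composition with $\sigma$ preserves this inequality, because

$$\sigma'(y)\,y(1-y)=6y^2(1-y)^2\ge\sigma(y)(1-\sigma(y)).$$

Thus $|d\omega/d\theta_1|\ge N\omega(1-\omega)\ge32\cdot0.07$, and

$$|\partial_{\theta_1}F_Q|\ge8\cdot0.6\cdot32\cdot0.07-1>9.$$

By (4.2), this contradicts $\nabla_\theta F=0$. □

## References

1. Ahmadi, A.A., Zhang, J.: On the complexity of finding a local minimizer of a quadratic function over a polytope. Math. Program. **195**, 783–792 (2022)
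2. Andreani, R., Haeser, G., Martínez, J.M.: On sequential optimality conditions for smooth constrained optimization. Optimization **60**, 627–641 (2011)
3. Andreani, R., Martínez, J.M., Ramos, A., Silva, P.J.S.: A cone-continuity constraint qualification and algorithmic consequences. SIAM J. Optim. **26**, 96–110 (2016)
4. Andreani, R., Martínez, J.M., Svaiter, B.F.: A new sequential optimality condition for constrained optimization and algorithmic consequences. SIAM J. Optim. **20**, 3533–3554 (2010)
5. Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic Geometry, 2nd edn. Springer, Berlin (2006)
6. Bürgisser, P., Cucker, F.: Exotic quantifiers, complexity classes, and complete problems. Found. Comput. Math. **9**, 135–170 (2009)
7. Cartis, C., Gould, N.I.M., Toint, Ph.L.: Evaluation complexity bounds for smooth constrained nonlinear optimization using scaled KKT conditions, high-order models and the criticality measure χ. arXiv:1705.04895
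8. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of gradient descent: CLS = PPAD ∩ PLS. J. ACM **70**(1), Article 7 (2023)
9. Fearnley, J., Goldberg, P.W., Hollender, A., Savani, R.: The complexity of computing KKT solutions of quadratic programs. In: Proc. 56th ACM Symposium on Theory of Computing (2024)
10. Hinder, O., Ye, Y.: Worst-case iteration bounds for log barrier methods for problems with nonconvex constraints. arXiv:1807.00404
11. Hollender, A., Zampetakis, M.: The computational complexity of finding stationary points in non-convex optimization. In: Proc. 36th Conference on Learning Theory (2023)
12. Hubáček, P., Yogev, E.: Hardness of continuous local search: query complexity and cryptographic lower bounds. SIAM J. Comput. **49**, 1128–1172 (2020)
13. Johnson, D.S., Papadimitriou, C.H., Yannakakis, M.: How easy is local search? J. Comput. Syst. Sci. **37**, 79–100 (1988)
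14. Kanzow, C., Raharja, A.B., Schwartz, A.: Sequential optimality conditions for cardinality-constrained optimization problems with applications. Comput. Optim. Appl. **80**, 185–211 (2021)
15. Kanzow, C., Schwartz, A.: The price of inexactness: convergence properties of relaxation methods for mathematical programs with complementarity constraints revisited. Math. Oper. Res. **40**, 253–275 (2015)
16. Lin, Q., Ma, R., Xu, Y.: Inexact proximal-point penalty methods for constrained non-convex optimization. arXiv:1908.11518
17. Martínez, J.M., Svaiter, B.F.: A practical optimality condition without constraint qualifications for nonlinear programming. J. Optim. Theory Appl. **118**, 117–133 (2003)
18. Morioka, T.: Classification of search problems and their definability in bounded arithmetic. Master's thesis, University of Toronto (2001)
19. Murty, K.G., Kabadi, S.N.: Some NP-complete problems in quadratic and nonlinear programming. Math. Program. **39**, 117–129 (1987)
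20. Schaefer, M.: Realizability of graphs and linkages. In: Pach, J. (ed.) Thirty Essays on Geometric Graph Theory, pp. 461–482. Springer, New York (2013)
21. Yarotsky, D., Zhevnerchuk, A.: The phase diagram of approximation rates for deep neural networks. In: Advances in Neural Information Processing Systems 33 (2020)
22. Ye, Y.: On the complexity of approximating a KKT point of quadratic programming. Math. Program. **80**, 195–211 (1998)
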